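# Constraint Margins: The Size of Weights in Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the weights of a winner-take-all (WTA) classifier or a linear sorting function must be when there are $k$ classes and $d$ Boolean features, or equivalently, how small its constraint margin can be. We show that the worst-case weight is $d^{(1/2+o(1))(k-1)d}$, for rankings with any number of classes and for WTA with up to $2^{d-3d/\log d}$ classes. Tolerating errors does not make the weights small. For every $\delta>0$ there are $\varepsilon>0$ and WTA functions on $O(\log^2k)$ features that cannot be approximated to error $\varepsilon$ under the uniform distribution with weights below $2^{k^{1-\delta}}$. On these functions the multiclass Perceptron needs about that many updates to reach constant error, while pairwise training makes only $O(k^2\log^4k)$ mistakes.

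## 1 Introduction

Linear multiclass classifiers are often run on Boolean features, such as the presence of words in a text. Each class has one linear score, and the classifier either returns the class with the highest score (WTA) or sorts the classes by score.

Har-Peled, Roth and Zimak [HRZ02] treat both tasks as *constraint classification*. They learn all $k$ scores as one separating hyperplane in high dimension, and prove two kinds of generalization bound. The first depends on the growth function, and the underlying combinatorial dimension of WTA is by now well understood [DSS12, LL26]. The second depends on the *constraint margin*, which also governs the convergence of the multiclass Perceptron [CS03]. How small this margin can be on Boolean data seems not to have been asked.

For two classes the answer is classical. Integer weights of size $d^{d/2}2^{O(d)}$ always suffice [MTT61], and Håstad [Hås94] and Alon and Vũ [AV97] proved a matching lower bound. Podolskii [Pod09] extended the lower bound to polynomial threshold functions by chaining copies of Håstad's function. Large weights become unnecessary once errors are allowed. Servedio [Ser07] showed that every threshold function is $\varepsilon$-close, under the uniform distribution, to one with weights $O_\varepsilon(\sqrt d)$, and [DDFS14] improved the dependence on $\varepsilon$.

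These results apply to each pair of classes separately. In a WTA classifier, however, the pairwise separators are the differences $w_i-w_j$, so they cannot be scaled or rounded independently. This paper measures the cost of that dependence. The closest multiclass work we know is [DIM26], which concerns Gaussian inputs and, as we understand it, shows that the multiclass Perceptron can need superpolynomially many updates there.

In Section 3 we show that every additional class can multiply the weights by the full Håstad factor $d^{(1/2+o(1))d}$. This matches the upper bound, including the constant in the exponent.

In Section 4 we show that Servedio's theorem has no multiclass version with polynomial dependence on $k$. Weights $2^{k^{1-\delta}}$ can be necessary at constant error, even when every two classes are separated by a hyperplane with weights $O(\log k)$. The argument draws on the idea of depth-robust graphs [EGS75, Sch83].

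## 2 Weights and Margins

The instance space is $\{0,1\}^d$. A *score* is an affine function $w_i(x)=w_i\cdot(x,1)$, and its $d+1$ coefficients are its weights. For $w=(w_1,\dots,w_k)$, let $\|w\|_\infty$ be the largest absolute value of a weight. We write $\partial_\sigma u$ for the coefficient of the variable $\sigma$ in an affine function $u$. Distances are Hamming distances and logarithms are binary.

**Definition 1 (Constraints)** The scores $w$ *satisfy* the constraint $(i,j)$ at $x$ if $w_i(x)>w_j(x)$. They satisfy it *with unit gap* if $w_i(x)\ge w_j(x)+1$. A label $i$ imposes $(i,j)$ for all $j\ne i$, and a ranking imposes $(i,j)$ whenever $i$ precedes $j$. A map from the cube to labels is a *WTA function* if some $w$ satisfies all of its constraints. A map to rankings with this property is a *linear sorting function*. Some labels may be unused.

**Definition 2 (Weight)** For such a function $f$, call $w$ *correct at $x$* if it satisfies every constraint of $f(x)$ at $x$ with unit gap. Let $W_\varepsilon(f)$ be the least $\|w\|_\infty$ over real $w$ that are correct on at least a $1-\varepsilon$ fraction of the cube. Let $W_{\rm wta}(k,d)$ and $W_{\rm sort}(k,d)$ be the maxima of $W_0(f)$ over WTA functions and over linear sorting functions.

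Under the normalization $\sum_i\|w_i\|_2=1$ of [HRZ02], the best constraint margin of $f$ lies between $1/(k\sqrt{d+1}\,W_0(f))$ and $1/W_0(f)$. Lower bounds on $W_\varepsilon$ also apply to integer weights with ties broken toward the smaller index, since the scores $kw_i(x)-i$ make the same decisions with unit gap. Table 1 collects the bounds.

| Problem | Error | Logarithm of worst-case weight | Source |
|---|---|---|---|
| binary | $0$ | $\frac12d\log d\pm O(d)$ | [MTT61, Hås94, AV97] |
| binary | constant | $O(\log d)$ | [Ser07] |
| ranking | $0$ | $(k-1)\left(\frac12d\log d\pm O(d)\right)$ | Theorem 5 |
| multiclass | $0$ | $(k-1)\left(\frac12d\log d\pm O(d\log\log d)\right)$ | Theorem 6 |
| multiclass | $\varepsilon(\delta)$ | between $k^{1-\delta}$ and $k^{1+o(1)}$ | Theorem 10 |

**Table 1.** The fourth row assumes $k\le2^{d-3d/\log d}$. The last row is for $d=\lceil C(\delta)\log^2k\rceil$.

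The upper bound is the argument of [MTT61], applied to the expanded examples of [HRZ02].

**Lemma 1 (Upper bound).** *Every satisfiable set of constraints on $\{0,1\}^d$ is satisfied with unit gap by integer weights of absolute value at most $(2d+3)^{(k-1)(d+1)/2}$.*

*Proof.* Subtract $w_k$ from all scores and rescale. This gives a feasible system $Aw\ge\mathbf 1$ in $(k-1)(d+1)$ unknowns. Each row of $A$ has at most $2d+2$ nonzero entries, all $\pm1$. Some solution is obtained by solving a nonsingular square subsystem with equality and setting the other unknowns to zero. Multiply it by the absolute value of the determinant, which is a positive integer. By Cramer's rule each nonzero weight is now, up to sign, a determinant whose rows have at most $2d+3$ nonzero entries, all $\pm1$. Hadamard's inequality gives the bound. ∎

## 3 Exact Representation

In this section each difference $w_{j+1}-w_j$ is forced to have one coefficient much larger than another. Comparing $w_{j+2}$ with $w_j$ then forces the small coefficient of the next difference to exceed the large coefficient of this one.

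### 3.1 Amplifiers

Let $\chi(s)$ be the largest absolute value of an entry of $A^{-1}$, over invertible $s\times s$ matrices $A$ with entries in $\{0,1\}$.

**Lemma 2 ([AV97]).** $\log\chi(s)\ge\frac12s\log s-O(s)$.

**Definition 3 (Amplifier)** Let $\phi$ be an affine function of three bits $\sigma,\tau,\omega$ and a vector $z\in\{0,1\}^n$, with no zero on the cube. It is an *amplifier* of gain $\Lambda\ge1$ and radius $r$ if the following hold.

- (A1) For some $\tau$ and $\omega$, and with $z=0$, it is negative at $\sigma=0$ and positive at $\sigma=1$.
- (A2) Every affine $u$ that has the sign of $\phi$ at all points with $\operatorname{dist}(z,0)\le r$ satisfies $-\partial_\tau u\ge\Lambda\,\partial_\sigma u$.

For example, $\phi^0=2\sigma-4\tau+2\omega+1$ has gain $1$ and radius $0$. Property (A1) holds with $\tau=\omega=1$. Property (A2) follows from $u(1,1,0)<0<u(0,0,0)$.

**Lemma 3.** *For $s,B\ge1$ and $n\ge Bs$ there is an amplifier of gain $\chi(s)^B$ and radius $s+2$.*

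*Proof.* After permuting rows and columns, take $A$ with $|(A^{-1})_{11}|=\chi(s)$. Index $\tau$ and $Bs$ of the coordinates of $z$ by $0$ and by the pairs $(t,i)$, where $1\le t\le B$ and $1\le i\le s$, so that $\tau$ has index $(B,1)$. Consider the system
$$\xi_0=1,\qquad \xi_0+\sum_{i'}A_{ii'}\xi_{t,i'}+[i=1]\,\xi_{t-1,1}=1\quad\text{for all }t,i,$$
in which $\xi_{0,1}$ stands for $-\xi_0$. It has the form $E\xi=\mathbf1$, where $E$ is an invertible block triangular $0/1$ matrix with at most $s+2$ ones per row. Its solution obeys $\xi_{t,1}=-(A^{-1})_{11}\xi_{t-1,1}$. Hence $|\xi_\tau|=\chi(s)^B=:\Lambda$.

View the rows $E_i$ as points of the cube, with the other variables zero. Write the unit vector $e_\tau$ as $\sum_ic_iE_i$. Then $\sum_ic_i=\xi_\tau$, so every affine $u$ satisfies
$$\partial_\tau u=\sum_ic_iu(E_i)-\xi_\tau u(0).\tag{1}$$

The points $0,e_\sigma,e_\omega$ and the $E_i$ are affinely independent. We may therefore choose $\phi$ with
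$$\phi(0)=-3,\qquad\phi(e_\sigma)=\phi(e_\omega)=-1,\qquad\phi(E_i)=\pm1,\qquad\xi_\tau c_i\phi(E_i)\ge0.$$
Then $\phi(e_\sigma+e_\omega)=1$, which gives (A1). Adding a small constant removes any zeros and keeps these signs.

Suppose $u$ has the same signs at these points. Then (1) gives $\operatorname{sign}(\xi_\tau)\,\partial_\tau u\ge\Lambda|u(0)|$, while $\partial_\sigma u=u(e_\sigma)-u(0)<|u(0)|$. If $\xi_\tau<0$, this is (A2). Otherwise replace $\tau$ by $1-\tau$ in $\phi$. ∎

### 3.2 Linear Sorting Functions

**Definition 4 (Chain)** A *chain* is a sequence $\phi_1,\dots,\phi_{k-1}$. Each $\phi_j$ comes from an amplifier of gain $\Lambda_j$ and radius $r_j$ by replacing $z$ with $z\oplus c_j$, for some $c_j\in\{0,1\}^n$, and by exchanging $\sigma$ and $\tau$ if $j$ is even. Scores $w$, which may depend on further variables, *pass* the chain if the following hold.

- (P1) For each $j$ there is a setting of the further variables under which $w_{j+1}-w_j$ has the sign of $\phi_j$, and absolute value at least $1$, whenever $\operatorname{dist}(z,c_j)\le r_j$.
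- (P2) For each $j\ge2$ there is a setting of the further variables under which $w_{j+1}-w_{j-1}$ has the sign of $\phi_j$ whenever $z=c_j$.

The *reference scores* of the chain are $g_j=\sum_{i<j}K^i\phi_i$. Here $K$ is so large that, for all $i\le j$, the difference $g_{j+1}-g_i$ has the sign of $\phi_j$ on the whole cube.

**Lemma 4.** *If $w$ passes a chain, then $\|w\|_\infty\ge\Lambda_1\cdots\Lambda_{k-1}$.*

*Proof.* Let $\sigma_j$ be $\sigma$ for odd $j$ and $\tau$ for even $j$. Put $u_j=w_{j+1}-w_j$ and $\beta_j=\partial_{\sigma_j}u_j$. These coefficients do not depend on the setting of the further variables.

By (P1) and (A1), $\beta_1\ge2$. By (P1) and (A2), $-\partial_{\sigma_{j+1}}u_j\ge\Lambda_j\beta_j$. By (P2) and (A1), $\partial_{\sigma_j}(u_j+u_{j-1})>0$ for $j\ge2$, and so
$$\beta_j>-\partial_{\sigma_j}u_{j-1}\ge\Lambda_{j-1}\beta_{j-1}.$$
Thus $u_{k-1}$ has a coefficient of absolute value at least $2\Lambda_1\cdots\Lambda_{k-1}$. That coefficient is a difference of two weights. ∎

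**Theorem 5 (Ranking Weight).** *For all $k\ge2$ and $d\ge4$,*
$$\log W_{\rm sort}(k,d)=(k-1)\left(\tfrac12d\log d\pm O(d)\right).$$

*Proof.* Form a chain from the amplifier of Lemma 3 with $B=1$ and $n=s=d-3$, and let $f$ sort its reference scores. Scores that are correct everywhere pass the chain, so $W_0(f)\ge\chi(d-3)^{k-1}$. Now apply Lemmas 1 and 2. ∎

### 3.3 Winner-Take-All Classifiers

A WTA function reveals a comparison only where one of the two classes wins, so each link of the chain needs its own region of the cube. Reserving $\log k$ bits to select the region would lose a constant factor in the exponent when $k$ is exponential in $d$. Instead, we let the same bits $z$ both select the region and feed the amplifier. This is why the radius matters.

**Lemma 5.** *Let $s,B,p\ge1$, $n\ge Bs$ and $r=s+2$. Let $V$ be the size of a ball of radius $2r$ in $\{0,1\}^n$. For $2\le k\le2^{n+p}/V$,*
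$$\log W_{\rm wta}(k,n+p+8)\ge(k-1)\left(1-3V/2^p\right)B\log\chi(s).$$

*Proof.* The variables are $\sigma,\tau,\omega$, the vectors $z\in\{0,1\}^n$ and $y\in\{0,1\}^p$, four switches $\kappa_0,\dots,\kappa_3$, and one more bit $\mu$.

*The path.* Let $z$ follow a Hamiltonian path of its cube. Call a vertex a *center* if it is at distance more than $2r$ from all earlier centers. Among the first $T$ vertices at least $T/V$ are centers, because each vertex is within $2r$ of a center that comes no later.

At each center, pause and let $y$ follow a Hamiltonian path of its own cube, starting from its current value. This gives a self-avoiding path of pairs $(z,y)$. Call an edge *stationary* if it changes $y$, and *moving* if it changes $z$.

Assign class $j$ to edge number $\lceil j/2\rceil$, and write this edge as $Z_j\times Y_j$. There are enough edges, since each center accommodates $2(2^p-1)\ge2^p$ classes. A vertex of the path lies on the edges of at most four classes. These classes are consecutive, so they are distinct modulo $4$.

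*The chain.* For $1\le j<k$, choose a vertex $(c_j,y_j)$ common to the edges of the classes $j-1$ (if it exists), $j$ and $j+1$. Call $j$ *full* if the edges of $j$ and $j+1$ are stationary; then $c_j$ is a center. Form a chain using the amplifier of Lemma 3 for full $j$, and $\phi^0$ for the others.

Suppose that $T\ge1$ moving edges are assigned. At least $T/V$ pauses precede the last of them, so $k-1\ge2^pT/V$. Each moving edge prevents at most three indices from being full. Hence at least $(k-1)(1-3V/2^p)$ indices are full. This also holds if $T=0$.

*The function.* The distance to a subcube is an affine function on the cube. So is the integer-valued penalty
$$\Pi_j=\operatorname{dist}(z,Z_j)+(n+1)\Big(\operatorname{dist}(y,Y_j)+1-\kappa_{j\bmod4}+\mu\cdot[\text{the edge of }j\text{ is moving}]\Big).$$
Let $f$ be the WTA function of the scores $g_j-M\Pi_j$, with $M$ large. It selects the largest reference score among the classes of least penalty. Let $w$ be correct everywhere for $f$. Wherever exactly two classes $i,j$ have least penalty, $w_i-w_j$ has the sign of $g_i-g_j$ and absolute value at least $1$. We use this to show that $w$ passes the chain.

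Take two of the classes $j-1,j,j+1$. Set $(z,y)=(c_j,y_j)$ and $\mu=0$, and set only their two switches to $1$. These two classes, and no others, have penalty zero. This proves (P2), and it proves (P1) when $j$ is not full.

For full $j$, set $y=y_j$ and $\mu=1$, and set only the switches of $j$ and $j+1$ to $1$. Let $\operatorname{dist}(z,c_j)\le r$. Both classes have penalty $\operatorname{dist}(z,c_j)$. Any other class with penalty at most $n$ has its switch on, and has a stationary edge through $(c,y_j)$ for some center $c$. We have $c\ne c_j$, because the classes at one vertex are distinct modulo $4$. Its penalty is therefore $\operatorname{dist}(z,c)>r$. This proves (P1), and Lemma 4 completes the proof. ∎

**Theorem 6 (Multiclass Weight).** *For all large $d$ and all $2\le k\le2^{d-3d/\log d}$,*
$$\log W_{\rm wta}(k,d)=(k-1)\left(\tfrac12d\log d\pm O(d\log\log d)\right).$$
*Moreover, for some $k\le2^d$ we have $W_{\rm wta}(k,d)\ge2^{\Omega(2^d)}$.*

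*Proof.* The upper bound is Lemma 1. For the lower bound, apply Lemma 5 with
$$s=\lfloor d/\log^2d\rfloor,\quad p=\lceil(2r+1)\log d\rceil+2,\quad n=d-p-8,\quad B=\lfloor n/s\rfloor.$$
Since $V\le d^{2r}$, we have $3V/2^p\le1/d$ and $2^{n+p}/V\ge2^{d-3d/\log d}$. Also $Bs=d-O(d/\log d)$, so Lemma 2 gives
$$B\log\chi(s)\ge Bs\left(\tfrac12\log s-O(1)\right)\ge\tfrac12d\log d-O(d\log\log d).$$
For the last claim, fix $s$ with $\chi(s)\ge2$, and take $B=1$, $n=s$, $p=d-s-8$ and $k=2^p$. ∎

## 4 Approximation Bounds

For rankings, a lower bound at constant error is immediate.

**Observation 7** *Fix $d_0$ with $\chi(d_0-3)\ge2$, and add irrelevant variables to the function of Theorem 5 on $d_0$ bits. Scores with error $\varepsilon<2^{-d_0}$ make no error under some setting of the added variables, so they pass the chain. Hence $W_\varepsilon\ge2^{k-1}$.*

This reasoning fails for WTA. A typical class occupies only about $1/k$ of the cube, so an approximation can afford to break a chain into short pieces. We need comparisons between classes at all distances, and together they must occupy a constant fraction of the cube.

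### 4.1 Comparisons at All Distances

Let $m\ge1$, and let $R$ be the power of two with $m\le R<2m$. Take $R$ complete binary trees of height $m$, and number their $N=R2^m$ leaves from left to right.

**Definition 8 (Pair Distribution)** To draw $(a,b)\sim\nu$, choose a height $l\in\{1,\dots,m\}$ uniformly, and then a node of height $l$ uniformly. Let $a$ and $b$ be independent uniform leaves below its left and right child. Thus $a<b$, and
$$\nu(a,b)=\frac4{mR\,2^{m+l}}.$$

The next lemma is a form of the known depth robustness of recursively built graphs [Sch83]. We include a short proof. Let $H_2$ be the binary entropy function.

**Lemma 6.** *Let $\lambda$ assign an integer to each leaf, and suppose that $\Pr_\nu[\lambda(a)\ge\lambda(b)]\le\eta\le1/4$. Then $\lambda$ takes at least $2^{m(1-H_2(\sqrt\eta))}$ values.*

*Proof.* Condition on the chosen node $u$, and let $\eta_u=\Pr[\lambda(a)\ge\lambda(b)]$. If $\eta_u<1$, let $y$ be the least integer with $\Pr[\lambda(a)>y]\le\sqrt{\eta_u}$. Then $\Pr[\lambda(a)\ge y]>\sqrt{\eta_u}$, and independence gives $\Pr[\lambda(b)\le y]\le\sqrt{\eta_u}$. So for a uniform leaf below $u$, the value of $\lambda$ identifies the child of $u$ above it with error at most $\sqrt{\eta_u}$. This is trivially true if $\eta_u=1$.

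Let $L$ be a uniform leaf, and let $U_l$ be its ancestor of height $l$. Averaged over $l$, the error in guessing $U_{l-1}$ from $U_l$ and $\lambda(L)$ is at most $\mathbb E\sqrt{\eta_u}\le\sqrt\eta\le1/2$. The chain rule, Fano's inequality and the concavity of $H_2$ give
$$H(L\mid U_m,\lambda(L))=\sum_{l=1}^mH(U_{l-1}\mid U_l,\lambda(L))\le mH_2(\sqrt\eta).$$
Since $H(L\mid U_m)=m$, the entropy of $\lambda(L)$ is at least $m(1-H_2(\sqrt\eta))$. ∎

### 4.2 A Function with No Low-Weight Approximation

We realize $\nu$ by critical percolation on the trees, thinned at the leaves so that an isolated pair survives with constant probability. From now on the classes are numbered $0,\dots,k-1$, with $k>N$. Fix a small constant $\theta$ such that $1/\theta$ is a power of two.

**Definition 9 (Rule List)** Give each non-root node one *slot*, and give each leaf $\log(R/\theta)$ more. The slots *of* a leaf are the $t=m+\log(R/\theta)$ slots on its path from the root. Each slot holds a literal of one of $n=\lceil2t^2/\theta\rceil$ *address* variables. A leaf is *active* if the literals in all of its slots are true.

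There are also $1/\theta$ disjoint blocks of twelve variables, and leaf $a$ uses block number $a\bmod(1/\theta)$. Let $S_a\in\{-6,\dots,6\}$ be the number of ones in that block, minus $6$. Leaf $a$ *fires* if it is active and $S_a\ge1$. The function $f$ returns the largest leaf that fires, or $0$ if none does. It ignores any remaining variables.

Consider the affine function
$$\psi_a=2S_a-1-12\cdot(\text{number of slots of }a\text{ with a false literal}).$$
It lies in $[1,11]$ when $a$ fires, and is at most $-1$ otherwise. Hence $f$ is a WTA function, with score $0$ for class $0$, score $12^a\psi_a$ for leaf $a$, and score $-1$ for the unused classes.

Now let $w$ be arbitrary scores. Define $\alpha_a$ to be the mean of the twelve coefficients of $w_a-w_0$ on the block of $a$. Suppose that $a<b$ use different blocks. A *fiber* of $(a,b)$ is a subcube in which only these two blocks are free, and in which $a$ and $b$ are the only active leaves.

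**Lemma 7.** *If $w$ is correct on a whole fiber of $(a,b)$, then $\alpha_a\ge2$ and $\alpha_b>2\alpha_a$.*

*Proof.* Let $F(i,j)$ and $G(i,j)$ be the averages of $w_b-w_0$ and $w_a-w_0$ over the points of the fiber with $S_b=i$ and $S_a=j$. Both are affine. The slope of $F$ in $i$ is $\alpha_b$, and the slope of $G$ in $j$ is $\alpha_a$.

The label is $b$ for $i\ge1$. It is $a$ for $i\le0$ and $j\ge1$, and it is $0$ otherwise. Therefore
$$G(0,1)\ge1,\qquad G(0,0),\ G(-1,0),\ F(0,0)\le-1,\qquad F(1,-6)>0,\qquad F(1,6)>G(1,6).$$
It follows that $\alpha_a=G(0,1)-G(0,0)\ge2$, and that
$$2\alpha_b=F(1,6)+F(1,-6)-2F(0,0)>G(1,6)=2G(0,1)-G(-1,0)+4\alpha_a>4\alpha_a.\qquad∎$$

Call a pair $(a,b)$ in the support of $\nu$ *usable* if its leaves use different blocks, and its fibers cover at least a $\theta^2\nu(a,b)/16$ fraction of the cube.

**Lemma 8.** *The literals can be chosen so that $\Pr_\nu[(a,b)\text{ is not usable}]\le6\theta$.*

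*Proof.* Consider a node of height $l$. If $2^l\le1/\theta$, the leaves below it use distinct blocks. Otherwise the block of a uniform leaf below its right child is uniform. So the pairs that share a block have $\nu$-measure at most $\theta$.

Fill the slots with independent uniform literals, and fix a pair $(a,b)$ whose paths meet at height $l$. The two leaves have at most $2t$ slots in total. These slots hold distinct variables except with probability $2t^2/n\le\theta$. Condition on any such filling of them. A uniform address then activates both leaves with probability
$$2^{-m-l}(\theta/R)^2=\frac{\theta^2m}{4R}\,\nu(a,b)\ge\frac{\theta^2}8\,\nu(a,b).$$

Fix such an address. The literal in each remaining slot is true independently with probability $1/2$. The expected number of active leaves in the other trees is at most $R2^m\cdot2^{-t}=\theta$.

In the same tree, at most $2^i$ other leaves first join the path of $a$ or $b$ at height $i$. Each is active with probability $2^{-i}\theta/R$. Summing over $i$ gives at most $m\theta/R\le\theta$.

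So a third leaf is active with probability at most $2\theta$. By Markov's inequality, with probability at least $1-4\theta$ over the remaining literals, at least half of the addresses that activate $a$ and $b$ activate no other leaf. The expected $\nu$-measure of the unusable pairs is thus at most $\theta+\theta+4\theta$, and some filling meets this bound. ∎

**Theorem 10 (Approximation Weight).** *For every $0<\delta<1$ there are $\varepsilon>0$ and $C$ such that, for all large $k$ and all $d\ge C\log^2k$, some WTA function $f$ with $k$ classes on $\{0,1\}^d$ has*
$$W_\varepsilon(f)\ge2^{k^{1-\delta}}.$$

*Proof.* Choose $\theta$ with $7\theta\le1/4$ and $H_2(\sqrt{7\theta})\le\delta/2$, and put $\varepsilon=2^{-28}\theta^3$. Take the largest $m$ with $R2^m<k$, so that $2^m=k^{1-o(1)}$. Let $f$ be the rule list given by Lemma 8. It uses $n+12/\theta=O(\log^2k)$ variables.

Let $w$ be correct on a $1-\varepsilon$ fraction of the cube. Suppose that every fiber of a usable pair $(a,b)$ contains an error. A fiber has $2^{24}$ points, so these errors make up at least a $2^{-28}\theta^2\nu(a,b)$ fraction of the cube. Fibers of different pairs are disjoint, so such pairs have total $\nu$-measure at most $\theta$. Hence Lemma 7 applies to $(a,b)\sim\nu$ with probability at least $1-7\theta$.

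Put $\lambda(a)=\lfloor\log\max(\alpha_a,1)\rfloor$. Whenever Lemma 7 applies, $\lambda(a)<\lambda(b)$. Since $\alpha_a\le2\|w\|_\infty$, the function $\lambda$ takes at most $\log\|w\|_\infty+2$ values. By Lemma 6,
$$\log\|w\|_\infty+2\ge2^{m(1-\delta/2)}=k^{1-\delta/2-o(1)}.\qquad∎$$

The exponent cannot be raised above $1$. For $d=O(\log^2k)$, Lemma 1 represents every WTA function exactly with weights $2^{k^{1+o(1)}}$.

### 4.3 Comparison to "All vs. All" (Perceptron)

The *joint* Perceptron runs on the expanded examples of [HRZ02]. It starts from zero, and each update adds $(x,1)$ to one weight vector and subtracts it from another.

The *pairwise* learner keeps a separate Perceptron for every two classes, and predicts a class that wins all of its comparisons if there is one. After a mistake, it updates one comparison that the true class did not win.

**Corollary 1.** *Let $f$ be the function of Theorem 10, with $d=O(\log^2k)$. For every sequence of examples labeled by $f$, the joint Perceptron has error above $\varepsilon$ under the uniform distribution until it has made $2^{k^{1-\delta}}/k-1$ updates. The pairwise learner makes $O(k^2\log^4k)$ mistakes in total.*

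*Proof.* After $T$ updates, the joint Perceptron has integer weights of absolute value at most $T$. The scores $kw_i(x)-i$ make the same decisions with unit gap. So error at most $\varepsilon$ implies $k(T+1)\ge W_\varepsilon(f)$.

For $0\le a<b\le N$, the function $\psi_b$ is at least $1$ on class $b$ and at most $-1$ on class $a$. Its weight vector has norm $O(t)=O(\log k)$. A pair with an unused class is separated by a constant function. By Novikoff's theorem [Nov62], each pairwise Perceptron makes $O(dt^2)=O(\log^4k)$ updates. ∎

## 5 Conclusions

Using one score per class saves parameters over pairwise classification, but it can cost a great deal of precision. On Boolean features the constraint margin can be about the $(k-1)$-th power of the worst binary margin. It can remain almost exponentially small in $k$ after a constant fraction of the examples is discarded. Margin bounds and Perceptron guarantees for WTA therefore rest on an assumption much stronger than large pairwise margins.

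Some gaps remain. The constant $\varepsilon$ in Theorem 10 is very small and depends on $\delta$. We have not determined whether weights $2^{\Omega(k)}$ are needed at a fixed error, or whether $O(\log k)$ features suffice in that theorem. For exact representation with an unlimited number of classes, our bounds on the logarithm of the weight are $\Omega(2^d)$ and $O(2^dd\log d)$.
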